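# One Side Effect Is the Extremal Case: Exact Isoperimetric Inequalities for the Early Detection of Multiple Side Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curtailed test of Wang and Boukai raises an alarm when the count of some side effect reaches its threshold. We prove that, for any number of side effects and any dependence among them, this test is governed by the law of a single side effect. The inequalities hold in finite samples and are attained.

First, the distribution function of the alarm time crosses that of each single-side-effect test at most once. Hence, against a common relative risk, the calibrated test is at every stage at least as powerful as the UMP test of the same size for the rarest side effect.

Second, under Bernoulli or Poisson sampling, a tail of the maximal count that lies below a binomial or Poisson tail at one level lies below it at all higher levels. This is an exact form of Talagrand's concentration inequality for monotone configuration functions. It follows from our main result, a dimension-free isoperimetric inequality on the biased cube whose extremal sets are precisely the Hamming balls. That inequality is a sharp form of Margulis' theorem, and it contains the Lovász form of the Kruskal–Katona theorem as a limit.

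## 1 Introduction

Wang and Boukai (2024a) monitor one side effect by curtailing the uniformly most powerful (UMP) binomial test. In Wang and Boukai (2024b) they run two such tests together, each at level $\alpha/2$. They then compute the power, the Average Sample Number (ASN) and the variance of the stopping time as functions of the correlation. With $d$ side effects, such calculations involve $2^d-1$ cell probabilities. We ask what can be guaranteed for every $d$ and every dependence, and whether the single-side-effect test remains the benchmark.

Designs for two endpoints go back to Jennison and Turnbull (1993) and Bryant and Day (1995). For many endpoints, Meinshausen et al. (2011) show that calibration by the maximum is asymptotically optimal under block dependence. Bharti et al. (2026) and Dubey and Huo (2026) study sequential tests that merge evidence across streams. For Gaussian data, a comparison with one endpoint follows from the isoperimetric inequality of Sudakov and Tsirelson (1974) and Borell (1975): a maximum of unit-variance Gaussian variables is less dispersed than one of them.

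For counts, the known results fall into three groups.

- Harper (1966) and Bollobás and Leader (1991) show that Hamming balls minimize the vertex boundary in a cube of given dimension. These bounds are exact, but they vanish as the dimension grows.
- Margulis (1974), Talagrand (1993), Bobkov and Götze (1999) and Tillich and Zémor (2000) give dimension-free bounds, which general Hamming balls do not attain. The recent sharp inequality of Durcik et al. (2026) is attained by subcubes.
- Talagrand (1995) and Boucheron et al. (2000) give exponential tail bounds for the maximal count. Devroye and Lugosi (2008) bound the gaps between its quantiles up to constants.

We obtain bounds that are both exact and dimension-free. Our main result, Theorem 4, has the following special case. Suppose that an increasing event on a $p$-biased cube of any dimension can always be certified by at most $k$ ones, and has probability $\Pr(\mathrm{Bin}(m,p)\ge k)$. Then its inner boundary has probability at least $\Pr(\mathrm{Bin}(m,p)=k)$.

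Sections 2 and 3 treat the power and the ASN in the model of Wang and Boukai. Section 4 proves the isoperimetric inequality and applies it to the maximal count. Section 5 turns this into a calibration that needs no knowledge of the dependence. Sections 6 and 7 give limiting cases and examples, and the auxiliary lemmas are in Section 9.

The proofs borrow three ideas. Induction with a concave profile comes from Talagrand (1993) and Bobkov (1997). Following a deficit along a flow comes from Bakry and Ledoux (1996). Single crossing as a way of comparing lifetimes comes from Birnbaum et al. (1966).

## 2 The Multivariate Sequential Test

Patient $i$ has a *profile* $\omega_i\in\{0,1\}^d$ recording which side effects occurred. The profiles are independent with a common law $P$, which is arbitrary. Let $S_n^j$ count side effect $j$ among the first $n$ patients.

Fix $c\in\mathbb R^d$, and let $\xi$ be uniform on $(0,1)$ and independent of the data. Define the thresholds and the alarm time by
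$$
K_j=\lfloor c_j+\xi\rfloor,\qquad M=\min\{n\ge0:\ S_n^j\ge K_j\text{ for some }j\}.
$$
The test with horizon $N$ rejects when $M\le N$. For $d=2$ and integer $c$, this is the test of Wang and Boukai (2024b). Noninteger $c$ only serves to make every size attainable.

Let $T_\kappa$ be the alarm time for a single side effect of probability $\theta$, with $c=\kappa$. Put
$$
B_n(\kappa)=B_n(\kappa;\theta)=\Pr(T_\kappa\le n).
$$
Thus $B_n(k)=\Pr(\mathrm{Bin}(n,\theta)\ge k)$ at integers $k$, and $B_n$ is linear between integers. Moreover,
$$
B_{n+1}(\kappa)=(1-\theta)B_n(\kappa)+\theta B_n(\kappa-1). \tag{1}
$$

**Theorem 1.** *Suppose that every side effect has probability at least $\theta\in(0,1)$. Then for all $c\in\mathbb R^d$, $\kappa\in\mathbb R$ and $n\ge0$,*
$$
P(M\le n+1)\le B_{n+1}(\kappa)\quad\Longrightarrow\quad P(M\le n)\le B_n(\kappa).
$$

*Proof.* Write $F_n(c)=P(M\le n)$. By Lemma 1 there is a convex nondecreasing function $U_n$ on $[0,1]$ with $U_n(B_{n+1}(\kappa))=B_n(\kappa)$ for all $\kappa$. It suffices to prove, by induction on $n$, that
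$$
F_n(c)\le U_n(F_{n+1}(c))\quad\text{for all }c. \tag{2}
$$

For $n=0$ we have $U_0(y)=(y-\theta)^+/(1-\theta)$. If $F_0>0$, then some $c_j<1$, so that $K_j\le1$ always. Hence $F_1\ge F_0+\theta(1-F_0)$, which gives (2).

Let $n\ge1$. We may assume $0<F_n<1$, so that $F_n=B_n(\kappa)$ with $0<\kappa<n+1$. We must show that $F_{n+1}\ge B_{n+1}(\kappa)$. Suppose not, and put $y^*=B_n(\kappa-1)$. By (1),
$$
0\le F_{n+1}-F_n<\theta\,(y^*-F_n). \tag{3}
$$

Let $y(\omega)=F_n(c-\omega)$, the probability of an alarm from $n$ random patients together with one patient of profile $\omega$. Then $E\,y(\omega_1)=F_{n+1}$. Define
$$
W=P\big(M>n,\ S_n^j=K_j-1\text{ for some }j\big).
$$
One extra patient can create an alarm only on this event, so $F_n\le y(\omega)\le F_n+W$. On this event a random extra patient creates an alarm with probability at least $\theta$, so $\theta W\le F_{n+1}-F_n$. By (3), every $y(\omega)$ therefore lies in $[F_n,y^*]$.

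Now condition on the first patient, apply the induction hypothesis, and bound $U_{n-1}$ by its chord over $[F_n,y^*]$:
$$
F_n=E\,F_{n-1}(c-\omega_1)\le E\,U_{n-1}(y(\omega_1))
\le B_{n-1}(\kappa)+\frac{F_{n+1}-F_n}{y^*-F_n}\big[B_{n-1}(\kappa-1)-B_{n-1}(\kappa)\big].
$$
The bracket is positive because $0<\kappa<n+1$. By (3) and (1), the right side is strictly less than $B_n(\kappa)=F_n$, a contradiction. $\square$

We next compare a null law $P$ with an alternative $Q$. For a nonempty $J\subseteq\{1,\dots,d\}$, let $E_J$ be the composite endpoint that at least one side effect in $J$ occurs.

**Condition A.** Every side effect has $P$-probability at least $\theta_0>0$. For some $\gamma>1$ with $\theta_1=\gamma\theta_0<1$, we have $Q(E_J)\ge\gamma P(E_J)$ for every $J$.

The condition holds, for example, when the treatment multiplies the probability of every nonzero profile by $\gamma$.

Let $R_n(\alpha)$ be the power at $\theta_1$ of the randomized UMP test of $\theta\le\theta_0$ with size $\alpha$, based on $n$ Bernoulli observations. By the Neyman–Pearson lemma, $R_n(B_n(\kappa;\theta_0))=B_n(\kappa;\theta_1)$.

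**Theorem 2.** *Under Condition A, for all $d$, $c$ and $n$,*
$$
Q(M\le n)\ \ge\ R_n\big(P(M\le n)\big).
$$
*In particular, let $N^*$ be the sample size of the $(\alpha,\beta)$ UMP test of $\theta_0$ against $\theta_1$ for one side effect. Every choice of thresholds with $P(M\le N^*)=\alpha$ has power at least $1-\beta$.*

*Proof.* Define $P_\gamma(\omega)=\gamma P(\omega)$ for $\omega\ne0$, and put the remaining mass at $0$. By Condition A this is a probability law. Its marginals are at least $\theta_1$.

Given $\xi$ and all but one of the first $n$ patients, the event $\{M\le n\}$ is certain, impossible, or of the form $E_J$ for the remaining patient. Replacing $P_\gamma$ by $Q$ one patient at a time therefore gives $Q(M\le n)\ge P_\gamma(M\le n)$.

Choose $\kappa$ with $P_\gamma(M\le n)=B_n(\kappa;\theta_1)$. By Theorem 1, $P_\gamma(M\le i)\le B_i(\kappa;\theta_1)$ for all $i\le n$. A $P$-patient is a $P_\gamma$-patient whose profile is kept with probability $1/\gamma$ and set to $0$ otherwise. With $\pi_i=\Pr(\mathrm{Bin}(n,1/\gamma)=i)$, we get
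$$
P(M\le n)=\sum_i\pi_i\,P_\gamma(M\le i)\le\sum_i\pi_i\,B_i(\kappa;\theta_1)=B_n(\kappa;\theta_0).
$$
Applying the increasing function $R_n$ gives $R_n(P(M\le n))\le P_\gamma(M\le n)$. $\square$

**Remark 1.** Both theorems are attained when all side effects coincide and have the stated probabilities. Condition A cannot be reduced to a condition on the marginals. To see this, let the side effects be independent under $P$ and identical under $Q$, and set all thresholds equal to $n$. As $d\to\infty$, the size tends to $1$ while the power stays at $\theta_1^n$.

## 3 On the ASN

The ASN is $E\min(M,N)$. Both it and the spread of $M$ can now be compared with those of one side effect.

**Theorem 3.**

*(i) Assume Condition A. Let $\tau$ be the alarm time of any sequential procedure for one side effect with $\Pr_{\theta_0}(\tau\le n)\le P(M\le n)$ for all $n<N$. Then*
$$
E_Q\min(M,N)\le E_{\theta_1}\min(\tau,N).
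$$

*(ii) In the setting of Theorem 1, let $\kappa=\theta\,EM$. Then $E\varphi(M)\le E\varphi(T_\kappa)$ for every convex $\varphi$. In particular, with $\lambda=\kappa-\lfloor\kappa\rfloor$,*
$$
\operatorname{Var}(M)\le\frac{\kappa(1-\theta)+\lambda(1-\lambda)}{\theta^2}.
$$

*Proof.* (i) The Neyman–Pearson lemma and Theorem 2 give
$$
\Pr\nolimits_{\theta_1}(\tau\le n)\le R_n(P(M\le n))\le Q(M\le n).
$$
Sum the complementary probabilities over $n<N$.

(ii) We use the cut criterion of Karlin and Novikoff (1963). By Theorem 1, the differences $P(M\le n)-B_n(\kappa)$ stay positive once they become positive. They sum to $ET_\kappa-EM=0$, so all their tail sums are nonnegative. This says that $E(M-t)^+\le E(T_\kappa-t)^+$ for all $t$, which, with equal means, is the convex order. The displayed bound is $\operatorname{Var}(T_\kappa)$. $\square$

## 4 On the Maximal Count

We now fix the period of observation and vary the threshold. We use the two standard sampling schemes of vaccine surveillance (Kulldorff et al., 2011).

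- **Bernoulli sampling.** There are $L$ individuals with fixed, arbitrary profiles. Each is counted independently with probability $p$, for instance because the case falls in the risk window.
- **Poisson sampling.** The numbers of patients with the different nonzero profiles are independent Poisson variables with arbitrary means.

Let $S^j$ be the count of side effect $j$. The *maximal count* is $Z=\max_j(S^j+b_j)$, where the integers $b_j\ge0$ allow for unequal thresholds.

Let $\mu_p$ be the product Bernoulli($p$) measure on $\{0,1\}^L$, with $0<p<1$ and $q=1-p$. Write $x^i$ for $x$ with coordinate $i$ set to $0$. For an increasing set $\mathcal A$, call $i$ *pivotal* at $x$ if $x\in\mathcal A$ and $x^i\notin\mathcal A$. Let $h(x)$ be the number of pivotal coordinates, and let $\partial\mathcal A=\{h>0\}$ be the inner boundary.

Fix an integer $k\ge1$. For real $r>0$, put
$$
a(r,p)=\mathcal I_p(k,r),\qquad v(r,p)=\binom{r+k-1}{k}p^kq^{r-1},
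$$
where $\mathcal I$ is the regularized incomplete beta function. When $m=r+k-1$ is an integer, these are $\Pr(\mathrm{Bin}(m,p)\ge k)$ and $\Pr(\mathrm{Bin}(m,p)=k)$. Since $a$ increases from $0$ to $1$ in $r$, we may define the *isoperimetric function*
$$
J_p(a(r,p))=v(r,p),\qquad J_p(0)=J_p(1)=0.
$$

**Theorem 4.** *For all $L$, $k$ and $p$, every increasing set $\mathcal A\subseteq\{0,1\}^L$ satisfies*
$$
\int_{\partial\mathcal A}\max\Big(1,\frac hk\Big)\,d\mu_p\ \ge\ J_p\big(\mu_p(\mathcal A)\big). \tag{4}
$$
*If $0<\mu_p(\mathcal A)<1$, equality holds exactly when $\mathcal A$ is the event that at least $k$ of some $m\ge k$ given coordinates equal $1$.*

If the minimal elements of $\mathcal A$ have at most $k$ ones, then $h\le k$ and the left side of (4) is $\mu_p(\partial\mathcal A)$. This is the statement quoted in the introduction.

The usual induction uses both sections of a coordinate. However, setting a coordinate to $1$ changes the threshold $k$ of an extremal set. We therefore use only the sections at $0$, all at once, and let $p$ increase to $1$.

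*Proof.* We induct on $L$. The claim is trivial when $\mathcal A$ is empty or the whole cube, which covers $L=0$. Otherwise let $g=\max(1,h/k)\mathbf 1_{\partial\mathcal A}$, and consider the polynomials
$$
A(p)=\mu_p(\mathcal A),\qquad G(p)=\int g\,d\mu_p,\qquad H(p)=\int h\,d\mu_p .
$$
Note that $H\le kG$. Define the smooth function $r(p)$ by $a(r(p),p)=A(p)$. Write $v=v(r(p),p)$ and $D=v-G$. We must show that $D\le0$.

*Step 1: the sections.* Let $A_i$ and $G_i$ be the conditional means of $\mathbf 1_{\mathcal A}$ and $g$ given $x_i=0$. Then $\delta_i=A-A_i$ is the probability that $i$ is pivotal. By multilinearity (the Margulis–Russo formula),
$$
pA'=\sum_i\delta_i=H,\qquad pG'=\sum_i(G-G_i). \tag{5}
$$
On $\{x_i=0\}$, the function $h$ is the pivotal count of the section of $\mathcal A$, so the induction hypothesis applies to $G_i$. On $\{x_i=1\}$, we have $g\ge1$ wherever $i$ is pivotal. These two facts give
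$$
G_i\ge J_p(A-\delta_i),\qquad G\ge qG_i+\delta_i. \tag{6}
$$

*Step 2: $D'\ge0$ wherever $D\ge0$.* Suppose that $G\le v=J_p(A)$ at some $p$. By (6),
$$
qJ_p(A-\delta_i)+\delta_i\le J_p(A).
$$
Put $s=1-(r-1)p/(kq)$. Lemma 4 now yields
$$
G-G_i\le J_p(A)-J_p(A-\delta_i)\le s\,\delta_i. \tag{7}
$$
Summing over $i$ and using (5), we obtain $pG'\le sH$.

By Lemma 2, $p\,\partial_pa=kv$ and $p\,\partial_pv=skv$. Since $J_p'(A)=\partial_rv/\partial_ra$, the chain rule gives
$$
p\frac{d}{dp}v(r(p),p)=skv+J_p'(A)\,(H-kv).
$$
Therefore
$$
pD'\ \ge\ \big(s-J_p'(A)\big)\,(kv-H)\ \ge\ 0. \tag{8}
$$
Here $s>J_p'(A)$ by Lemma 4, and $H\le kG\le kv$.

*Step 3: the limit $p\to1$.* Let $j\ge1$ be the order of the zero of the polynomial $1-A$ at $p=1$. By Lemma 2,
$$
1-a(r,p)=q^r\sum_{i<k}\binom{r+i-1}{i}p^i .
$$
As $p\to1$, the sum tends to $\binom{r+k-1}{k-1}$, locally uniformly in $r$. Comparing $1-A$ with $1-a(j\pm\varepsilon,p)$ shows that $r(p)\to j$. Consequently
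$$
\frac{qv}{1-A}\longrightarrow\binom{j+k-1}{k}\Big/\binom{j+k-1}{k-1}=\frac jk .
$$
Also $(1-A)/q\to A'(1)=H(1)$, which vanishes unless $j=1$. In all cases $v\to H(1)/k\le G(1)$, so $\lim_{p\to1}D(p)\le0$.

If $D(p_0)$ were positive, Step 2 would give $D\ge D(p_0)$ on $[p_0,1)$. This contradiction proves (4).

*Step 4: equality.* The event that at least $k$ of $m$ coordinates equal $1$ has $h=k$ on its boundary, and it attains (4).

Conversely, suppose that $D(p)=0$. Then $p$ maximizes $D$, so $D'(p)=0$ and equality holds throughout (7) and (8). Thus $H=kv=kG$. By Lemma 4, every nonzero $\delta_i$ equals $kv/m$ with $m=r+k-1$, and it satisfies $G=qG_i+\delta_i$. By (5), exactly $m$ coordinates have $\delta_i>0$. The set $\mathcal A$ depends only on these, so we discard the others.

The identity $G=qG_i+\delta_i$ says that, on $\{x_i=1\}$, $g$ is the indicator that $i$ is pivotal. Hence at a boundary point all the ones are pivotal and $h\le k$. Since $H=kG$, every boundary point has exactly $k$ ones. Since $G=v$, all $\binom mk$ such points are boundary points. Minimal elements of $\mathcal A$ are boundary points, so $\mathcal A$ is as claimed. $\square$

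**Remark 2.** Margulis (1974) and Tillich and Zémor (2000) consider sets with $h\ge k$ on $\partial\mathcal A$. An example is the failure of erasure decoding for a linear code of minimum distance $k$. For such sets (4) reads $pA'\ge kv$, so $r(p)$ is nondecreasing. Hence, once $A(p)\ge\Pr(\mathrm{Bin}(m,p)\ge k)$, the same holds for every larger $p$. This is the exact form of their threshold bounds.

A function $Z:\{0,1\}^L\to\{0,1,2,\dots\}$ is *monotone self-bounding* if
$$
0\le Z(x)-Z(x^i)\le1\ \text{ for all }i,\qquad \sum_i\big(Z(x)-Z(x^i)\big)\le Z(x).
$$
The maximal count has this property, because only an individual counted in a given maximizing $S^j$ can lower it. Other examples are the rank of a random subset of a matroid and the clique number of a random induced subgraph.

**Theorem 5.** *Let $1\le k\le l$ be integers.*

*(i) If $Z$ is monotone self-bounding and $m\ge0$ is an integer, then under $\mu_p$,*
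$$
\Pr(Z\ge k)\le\Pr(\mathrm{Bin}(m,p)\ge k)\quad\Longrightarrow\quad\Pr(Z\ge l)\le\Pr(\mathrm{Bin}(m,p)\ge l).
$$

*(ii) If $Z$ is the maximal count under Poisson sampling and $\mu\ge0$, then*
$$
\Pr(Z\ge k)\le\Pr(\mathrm{Poi}(\mu)\ge k)\quad\Longrightarrow\quad\Pr(Z\ge l)\le\Pr(\mathrm{Poi}(\mu)\ge l).
$$

*A single count attains both bounds at all levels simultaneously.*

*Proof.* (i) It suffices to treat $l=k+1$. If $m<k$, all the probabilities vanish, so let $m\ge k$.

Take $\mathcal A=\{Z\ge k\}$ and $A=\mu_p(\mathcal A)$. On $\partial\mathcal A$ we have $Z=k$, and hence $h\le k$. Theorem 4 gives
$$
\Pr(Z\ge k+1)\le A-\mu_p(\partial\mathcal A)\le A-J_p(A).
$$
The function $y-J_p(y)$ is convex by Lemma 3, and it vanishes at $0$. At $y_0=\Pr(\mathrm{Bin}(m,p)\ge k)$ it equals $\Pr(\mathrm{Bin}(m,p)\ge k+1)\ge0$. It is therefore at most this value on $[0,y_0]$, which contains $A$.

(ii) Replace each Poisson profile count of mean $\lambda_\omega$ by a $\mathrm{Bin}(\lfloor\lambda_\omega/p\rfloor,p)$ count. The law of the resulting maximal count converges to that of $Z$ as $p\to0$. For $\mu'>\mu$ and small $p$, the hypothesis of (i) holds with $m=\lfloor\mu'/p\rfloor$. Apply (i), let $p\to0$, and then let $\mu'\downarrow\mu$. $\square$

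The median of a gamma law lies below its mean, so $\Pr(\mathrm{Poi}(k)\ge k)>1/2$. Under Poisson sampling we thus have the simple rule
$$
\Pr(Z\ge k)\le\tfrac12\quad\Longrightarrow\quad\Pr(Z\ge l)\le\Pr(\mathrm{Poi}(k)\ge l)\ \text{ for all }l\ge k. \tag{9}
$$
Taking instead $\mu=EZ$ and arguing as in Theorem 3(ii) recovers, in this setting, the exponential moment bound of Boucheron et al. (2000).

## 5 Estimation

Theorem 5 lets us bound the false-alarm probabilities from one observed number. Assume Poisson sampling, and let $Z'$ be the maximal count in a baseline period. Put $\bar F(l)=\Pr(Z'\ge l)$.

For $0<\varepsilon<1$, define $\hat\mu(z)$ by $\Pr(\mathrm{Poi}(\hat\mu(z))\le z)=\varepsilon$. This is the upper confidence limit of Garwood (1936) for a *single* Poisson count. Put $\Pi_z(l)=\Pr(\mathrm{Poi}(\hat\mu(z))\ge l)$.

**Theorem 6.** *For every $d$ and all profile means, with probability at least $1-\varepsilon$,*
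$$
\bar F(l)\le\Pi_{Z'}(l)\quad\text{for all }l>Z'.
$$
*Consider the curtailed test that stops when the current maximal count reaches*
$$
\ell=\min\{l>Z':\ \Pi_{Z'}(l)\le\alpha-\varepsilon\},\qquad \varepsilon<\alpha.
$$
*If the current period is an independent copy of the baseline period, its false-alarm probability is at most $\alpha$.*

*Proof.* Let $F$ be the distribution function of $Z'$. With probability at least $1-\varepsilon$ we have $F(Z')>\varepsilon$. On that event,
$$
\bar F(Z'+1)<1-\varepsilon=\Pi_{Z'}(Z'+1),
$$
and Theorem 5(ii) gives the first claim. The false-alarm probability is $E\bar F(\ell)\le(\alpha-\varepsilon)+\varepsilon$. $\square$

This test uses only marginal totals, and its critical value does not involve $d$.

## 6 Asymptotic Properties

**Large thresholds.** Fix $z\in\mathbb R$ and $t>0$, and let $k\to\infty$. Theorem 5(ii) and the central limit theorem for one Poisson variable give
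$$
\Pr(Z\ge k)\le1-\Phi(z)\quad\Longrightarrow\quad\Pr(Z\ge k+t\sqrt k)\le1-\Phi(z+t)+o(1).
$$
This is the Gaussian isoperimetric bound for maxima. The error is uniform over all $d$ and all dependence structures, including those for which the vector of counts has no Gaussian approximation.

**Rare sampling.** Let $\mathcal F$ be a family of $\binom mk$ sets of size $k$, where $m\ge k$ is real. Let $\mathcal A$ be the increasing set that it generates. Let $t$ be the number of $(k+1)$-sets all of whose $k$-subsets lie in $\mathcal F$.

As $p\to0$ we have $A\sim\binom mkp^k$, so $r(p)\to m-k+1$. By Lemma 2,
$$
A-v=\mathcal I_p(k+1,r)-pv=\binom m{k+1}p^{k+1}+o(p^{k+1}).
$$
On the other hand, $A-\mu_p(\partial\mathcal A)=tp^{k+1}+o(p^{k+1})$. Theorem 4 therefore gives $t\le\binom m{k+1}$, which is the form of the Kruskal–Katona theorem due to Lovász (1979).

## 7 Two Examples

**Example 1.** Take $\theta_0=0.1$, $\theta_1=0.2$, $\alpha=0.05$ and $\beta=0.1$. The normal approximation to the UMP sample size gives about $101$ patients. Splitting $\alpha$ between two side effects gives $121$, the horizon used in the tables of Wang and Boukai (2024b). Splitting it among $100$ gives about $225$. By Theorem 2, under Condition A the single-side-effect horizon suffices for every $d$, provided that the thresholds are calibrated to size $\alpha$.

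**Example 2.** Under Poisson sampling, suppose that the largest count reaches $100$ with probability at most $1/2$. By (9), it reaches $130$ with probability at most $\Pr(\mathrm{Poi}(100)\ge130)\approx0.0023$. Talagrand's inequality gives about $0.32$. The bound of Boucheron et al. (2000), given instead that the mean is $100$, gives about $0.016$.

## 8 Summary and Discussion

A single side effect is extremal for the spread of the alarm time, for the power and ASN against a common relative risk, and for the tails of the maximal count. None of these comparisons loses a constant or depends on the number of side effects.

The results have two limits. In Theorem 2 the horizon is free of the dependence, but thresholds of exact size $\alpha$ require the null law, and the theorem does not cover an increase confined to one side effect. Theorems 4 and 5 are proved for monotone functions under Bernoulli or Poisson sampling. We do not know whether the Poisson bound of Theorem 5 holds for a fixed number of independent patients, or on arbitrary product spaces.

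## 9 Technical Derivations

**Lemma 1.** *There is a convex nondecreasing $U_n:[0,1]\to[0,1]$ with $U_n(B_{n+1}(\kappa))=B_n(\kappa)$ for all real $\kappa$.*

*Proof.* The function $B_{n+1}$ decreases strictly from $1$ to $0$ on $[0,n+2]$. Both $B_n$ and $B_{n+1}$ are constant on each side of this interval. Hence $U_n$ is well defined, continuous and piecewise linear. On the piece $k\le\kappa\le k+1$, with $0\le k\le n+1$, its slope is
$$
\frac{\Pr(\mathrm{Bin}(n,\theta)=k)}{\Pr(\mathrm{Bin}(n+1,\theta)=k)}=\frac{n+1-k}{(n+1)(1-\theta)}.
$$
This is nonnegative and decreases in $k$, so it increases with the argument of $U_n$. $\square$

In the remaining lemmas, put
$$
m=r+k-1,\qquad s=1-\frac{(r-1)p}{kq},\qquad \delta^*=\frac{k\,v(r)}m .
$$
We omit the argument $p$ where it is fixed.

**Lemma 2.**

*(i) $\partial_ra>0$, $\ p\,\partial_pa=kv$, and $\ p\,\partial_pv=skv$.*

*(ii) Let $Y_r$ be negative binomial, with $\Pr(Y_r=i)=\binom{r+i-1}{i}p^iq^r$. Then $a=\Pr(Y_r\ge k)$ and $qv=\Pr(Y_r=k)$. Hence $a-qv=\mathcal I_p(k+1,r)$.*

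*(iii) For $r>1$,*
$$
a(r)-a(r-1)=\delta^*,\qquad qv(r-1)+\delta^*=v(r),\qquad v(r)-v(r-1)=s\delta^* .
$$

*Proof.* (i) For $X\sim\mathrm{Beta}(k,r)$, the derivative $\partial_ra$ is the covariance of $\mathbf 1[X\le p]$ and $\log(1-X)$. It is positive, because both are nonconstant and nonincreasing in $X$. The other two identities follow by differentiation, since
$$
a=k\binom mk\int_0^pu^{k-1}(1-u)^{r-1}du .
$$

(ii) This is the standard relation between the beta and negative binomial laws.

(iii) The first identity is the recurrence for $\mathcal I_p$ in its second parameter. The other two follow from $qv(r-1)=v(r)(r-1)/m$. $\square$

**Lemma 3.** *$J_p$ is strictly concave on $[0,1]$.*

*Proof.* We use a variation-diminishing argument in the manner of Karlin (1968). The variable $Y_r$ is a Poisson mixture, whose mixing density $f_r$ is gamma with shape $r$ and scale $p/q$. For real $\sigma$, Lemma 2(ii) gives
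$$
\Psi(r):=v(r)-\sigma a(r)=\int_0^\infty\psi f_r,\qquad
\psi(x)=q^{-1}\Pr(\mathrm{Poi}(x)=k)-\sigma\Pr(\mathrm{Poi}(x)\ge k).
$$
Moreover,
$$
\psi'(x)=\Pr(\mathrm{Poi}(x)=k-1)\Big(\frac1q-\sigma-\frac{x}{kq}\Big).
$$
Hence every set $\{x>0:\psi(x)>C\}$ is an interval.

Suppose that $J_p$ is not concave on $(0,1)$. Taking $\sigma$ to be the slope of an offending chord, we find $r_1<r_2<r_3$ and $C$ with
$$
\Psi(r_2)<C<\Psi(r_1)=\Psi(r_3).
$$
The interval $\{\psi>C\}=(x_1,x_2)$ is then neither empty nor all of $(0,\infty)$.

The ratios $f_{r_1}/f_{r_2}$ and $f_{r_3}/f_{r_2}$ are positive multiples of a negative and a positive power of $x$, respectively. We can therefore choose $u,w\ge0$ so that
$$
\chi=\frac{uf_{r_1}+wf_{r_3}}{f_{r_2}}
$$
is at most $1$ on $(x_1,x_2)$ and at least $1$ elsewhere. Indeed, if $0<x_1<x_2<\infty$, the equations $\chi(x_1)=\chi(x_2)=1$ have a positive solution, and $\chi$ is convex in $\log x$. If $x_1=0$, take $u=0$ and $\chi(x_2)=1$. If $x_2=\infty$, take $w=0$ and $\chi(x_1)=1$. It follows that
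$$
0\le\int(\psi-C)(1-\chi)f_{r_2}=(\Psi(r_2)-C)-u(\Psi(r_1)-C)-w(\Psi(r_3)-C)<0,
$$
a contradiction.

Thus $J_p$ is concave on $(0,1)$. It is also positive and real-analytic there, and it tends to $0$ at both endpoints. So it is linear on no interval, and it is strictly concave on $[0,1]$. $\square$

**Lemma 4.** *Let $A=a(r)$. Then $s>J_p'(A)$. If $0\le\delta\le A$ and*
$$
qJ_p(A-\delta)+\delta\le J_p(A), \tag{10}
$$
*then*
$$
J_p(A)-J_p(A-\delta)\le s\delta. \tag{11}
$$
*If equality holds in (11) with $\delta>0$, then $\delta=\delta^*$ and equality holds in (10).*

*Proof.* By Lemma 3, the chord slope $[J_p(A)-J_p(A-\delta)]/\delta$ increases strictly in $\delta\in(0,A]$ and exceeds $J_p'(A)$.

Suppose first that $r>1$. By Lemma 2(ii), $y-qJ_p(y)$ increases strictly in $y\in[0,A]$. Hence the left side of (10) increases strictly in $\delta$. By Lemma 2(iii), it equals $J_p(A)$ at $\delta=\delta^*$, where the chord slope is $s$. Thus (10) means $\delta\le\delta^*$, and all the assertions follow.

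Now suppose that $r\le1$. Hold $r$ fixed and vary $p$. By Lemma 2(i), $\partial_pv=s\,\partial_pa$. Here $s$ is nondecreasing in $p$, and strictly increasing if $r<1$. Both $a$ and $v$ vanish at $p=0$, so integration gives $v\le sa$, with equality only if $r=1$. The largest chord slope is $v/a$, so (11) holds and $s>J_p'(A)$. Equality in (11) with $\delta>0$ forces $r=1$ and $\delta=A=v=\delta^*$, and then equality holds in (10). $\square$
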